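# On the Leader-follower Networks that Admit Prescribed Performance Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which leader-follower networks admit *some* choice of shrinking performance bounds, one per edge, that the leaders can enforce. The agents are scalar integrators with unit couplings. Bounds and gains are fixed in advance and must work for every initial state within the bounds. For trees, we answer the question by two forbidden configurations. For general graphs, the question is NP-complete, even with maximum degree four. We then study how many leaders are needed. Half of the agents suffice on every connected graph. On $d$-regular graphs of girth at least six, the largest possible number of followers per leader is $d+\Theta(\sqrt d)$ as $d\to\infty$. On large random $d$-regular graphs, the smallest possible fraction of leaders is $(1+o_d(1))\ln d/d$ with high probability.

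*Keywords:* leader-follower network, prescribed performance control, leader selection, Ollivier curvature.

## 1 Introduction

Prescribed performance control (PPC) confines an error to a shrinking interval (Bechlioulis and Rovithakis, 2008). In a leader-follower network there is one such interval for each edge. Only the leaders know the intervals, while the followers run a fixed formation protocol.

Chen and Dimarogonas (2019) gave sufficient conditions on the decay rate for trees, and analyzed chains with up to three followers under a common performance function. Chen and Dimarogonas (2023) then proposed conditions on the graph alone, based on the cycles and edges next to each follower-follower edge and each follower-leader-follower path. Their model allows a different function on each edge, but their worst-case analysis uses a common initial width.

The widths, however, are chosen by the designer. This leaves a purely topological question: **on which networks does any choice of performance functions work, and how many leaders does such a network need?** We are not aware of earlier work on it.

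Our tool is a tangency criterion of the kind used in set invariance (Blanchini, 1999). Its inequality is positivity of Ollivier curvature, in the form of Münch and Wojciechowski (2019), imposed only between followers. We claim no novelty for this tool. Choosing a metric to obtain contraction is classical in coupling theory (M.-F. Chen, 1994). More recently, Li and Münch (2024) evolved edge lengths towards constant curvature, Cheng (2026) studied trees with metrics of constant positive curvature, and Xia (2026) optimized curvature over edge weights. These works have no counterpart of the leaders, whose motion is free.

With bounds and gains fixed before the initial state, the contributions are:

i) an exact characterization for trees (Theorem 1), and NP-completeness for general graphs (Theorem 2);

ii) a design with at most $n/2$ leaders on every connected graph with $n$ agents (Theorem 3);

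iii) a limit of $d+\Theta(\sqrt d)$ followers per leader on $d$-regular graphs of girth at least six, $d\ge8$, which is sharp in the order of its second term (Theorems 4 and 5);

iv) the asymptotically exact number of leaders on random regular graphs of large fixed degree (Theorem 6).

## 2 Preliminaries and Problem Statement

### 2.1 Graph Theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected simple graph with $n$ vertices. We write $a\sim i$ for adjacency and $(Lf)_i=\sum_{a\sim i}(f_i-f_a)$ for the Laplacian. A *network* is such a graph with its vertices divided into $n_f$ followers and $n_l\ge0$ leaders.

Positive *widths* $w=(w_e)_{e\in\mathcal E}$ define a shortest-path metric $d_w$ and the set
$$P_w=\{f\in\mathbb R^{\mathcal V}: |f_a-f_b|\le w_{ab}\text{ for all }ab\in\mathcal E\}.$$
We call $f\in P_w$ *tight* for $(i,j)$ if $f_i-f_j=d_w(i,j)$.

We often specify widths only on a spanning tree. The other edges then receive widths larger than the total width of the tree, so that $P_w$ and $d_w$ are those of the tree. The matrix $L$ remains that of $\mathcal G$.

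### 2.2 System Description and Control Law

Let $x_i\in\mathbb R$ be the position of agent $i$ minus its target position. The dynamics are
$$\dot x=-Lx+Bu,\tag{1}$$
where $B$ assigns one input to each leader. Each edge has a smooth *performance function* $\rho_e>0$ with $\dot\rho_e<0$ on $[0,\infty)$, and the requirement is
$$|x_a(t)-x_b(t)|<\rho_{ab}(t),\qquad ab\in\mathcal E.\tag{2}$$
Put $\psi(s)=\frac12\ln^2\frac{1+s}{1-s}$. Each leader $v$ applies the PPC law of Chen and Dimarogonas, with a gain $g_e>0$ on each edge:
$$u_v=-\sum_{a\sim v}\frac{g_{va}}{\rho_{va}}\,\psi'\!\left(\frac{x_v-x_a}{\rho_{va}}\right).\tag{3}$$

### 2.3 Problem Statement

**Definition 1.** A network is *designable* if there are performance functions and gains such that every solution of (1), (3) satisfying (2) at $t=0$ satisfies (2) for all $t\ge0$ and has $x_a-x_b\to0$ on all edges. We denote by $\operatorname{lead}(\mathcal G)$ the least number of leaders in a designable network on $\mathcal G$.

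**Problem 1.** Determine the designable networks and estimate $\operatorname{lead}(\mathcal G)$.

## 3 Necessary and Sufficient Conditions on Graph Topology

We first remove time from the problem. We then treat trees, and afterwards graphs with cycles.

**Definition 2.** Widths $w$ are *contracting* if, for all distinct followers $i,j$,
$$(Lf)_i>(Lf)_j\quad\text{for every } f \text{ that is tight for }(i,j).\tag{4}$$

Condition (4) is symmetric in $i,j$, as one sees by replacing $f$ with $-f$. If a follower $k$ lies inside a shortest $i$–$j$ path, then (4) follows from the conditions for $(i,k)$ and $(k,j)$.

**Lemma 1.** *A network is designable if and only if it has contracting widths. Given such widths, one may use any gains and*
$$\rho_e=w_e\rho,\qquad \rho(t)=(1-\theta)e^{-lt}+\theta,$$
*where $0<\theta<1$ and $l>0$ is less than every quotient $((Lf)_i-(Lf)_j)/d_w(i,j)$ arising in (4).*

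**Proof.** *Necessity.* Take a working design, put $w_e=\rho_e(0)$, and suppose that (4) fails for $i,j,f$. Let $I$ be the set of vertices on shortest $i$–$j$ paths. Let $\Pi$ be one such path, and put $\eta=-\sum_{e\in\Pi}\dot\rho_e(0)>0$.

Obtain $w'$ by slightly decreasing the widths of the edges on no shortest $i$–$j$ path, so that $d_{w'}(i,j)=d_w(i,j)$. Move $f$ a little towards $d_{w'}(j,\cdot)$. It remains tight, and now
$$(Lf)_i-(Lf)_j<\eta/2,\qquad |f_a-f_b|<w_{ab}\ \text{ for all edges } ab \text{ with } a\notin I.$$

Start at $x(0)=(1-\varepsilon)f$, and put $D=x_i-x_j-\sum_{e\in\Pi}\rho_e$. There are $r,C>0$, independent of $\varepsilon$, with the following property. As long as $t\le r$ and $\|x-f\|_\infty\le r$, all followers and all agents outside $I$ have speed at most $C$, and $\dot D\ge\eta/4$.

For $v\in I$, (2) gives $x_i-f_i\le x_v-f_v\le x_j-f_j$. Hence $\|x-f\|_\infty\le\varepsilon\|f\|_\infty+Ct$, and these estimates persist for a time independent of small $\varepsilon$. Since $D(0)=-\varepsilon d_w(i,j)$, the function $D$ becomes positive when $\varepsilon$ is small. This contradicts (2).

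*Sufficiency.* The set $P_w$ is compact modulo constants. Thus an admissible $l$ exists, and for all small $\beta>0$ and distinct followers $i,j$,
$$y\in P_w,\quad y_i-y_j\ge(1-\beta)d_w(i,j)\quad\Longrightarrow\quad (Ly)_i-(Ly)_j>l\,d_w(i,j).\tag{5}$$
Put $y=x/\rho$ and $\alpha=-\dot\rho/\rho\in(0,l)$. Define $\hat y_{ab}=(y_a-y_b)/w_{ab}$ and $V=\sum_e g_e\psi(\hat y_e)$. Then
$$\dot y=\alpha y-Ly-\rho^{-2}BB^T\nabla V.$$
Choose $\beta$ so small that also $y(0)\in(1-\beta)P_w$. By (5), the inequalities $y_i-y_j\le(1-\beta)d_w(i,j)$ between followers persist on the maximal interval of existence. Therefore
$$z_v=\min_{j\text{ follower}}\big(y_j+(1-\beta)d_w(j,v)\big)$$
lies in $(1-\beta)P_w$ and agrees with $y$ on the followers. If there are no followers, take $z=y_1\mathbf 1$. In both cases $y-z$ is bounded.

Let $W=\sum_e g_e|\psi'(\hat y_e)|$. Separating the edges with $|\hat y_e|\ge1-\beta/2$ from the others gives, with time-independent constants,
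$$\tfrac\beta2W-C\le\nabla V^T(y-z)\le C|B^T\nabla V|.$$
Also $\dot V\le CW-|B^T\nabla V|^2$. Thus $\dot V<0$ whenever $W$ is large, and hence whenever $V$ is large. So $V$ is bounded, the solution is global, and (2) holds.

Finally, the closed loop has the form $\dot x_i=\sum_{a\sim i}c_{ia}(t)(x_a-x_i)$ with continuous coefficients $1\le c_{ia}\le C$. Such a system reaches consensus on a connected graph (Moreau, 2004). ∎

**Remark 1.** Turning followers into leaders preserves designability. The necessity proof also applies to arbitrary inputs with a bound independent of the initial state. It does not cover gains retuned for each initial state, as in Chen and Dimarogonas (2019).

**Theorem 1.** *For a network on a tree, the following are equivalent.*

(a) *The network is designable.*

(b) *No follower has three follower neighbors, and there are no distinct followers $i,j$ that each have two follower neighbors off the $i$–$j$ path.*

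(c) *The tree can be rooted so that every follower has at most one follower child.*

**Proof.** Put $W_i=\sum_{a\sim i}w_{ia}$ and $s_i(a)=2w_{ia}-W_i$. On a tree the edge differences can be chosen independently, so (4) reads
$$s_i(i')+s_j(j')>0,\tag{6}$$
where $i',j'$ are the neighbors of $i,j$ on the $i$–$j$ path.

(a)⇒(b). For adjacent followers $i,a$ we have $s_a(i)\le w_{ia}$, so (6) gives $3w_{ia}>W_i$. Hence $i$ has at most two follower neighbors. If it has two, every other neighbor $k$ satisfies $w_{ik}<W_i/3$, and so $s_i(k)<0$. The second configuration in (b) would therefore violate (6).

(b)⇒(c). Call a follower with two follower neighbors a *fork*. If there is no fork, any root works. Otherwise, for each fork $i$, let $T_i$ consist of $i$ and the two branches through those neighbors. By (b), any two of these subtrees meet. Pairwise intersecting subtrees of a tree have a common vertex $r$.

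If $r$ is a follower, move it to an end of its component in the subgraph induced by the followers, which is a path. It stays in every $T_i$, since edges leaving $T_i$ end at leaders. With root $r$, the parent of every fork is a follower, which proves (c).

(c)⇒(a). The follower components are descending paths. Number them $q=1,2,\dots$ by nondecreasing depth of their top vertices, and put $M_q=(n+1)^{2q}$. If component $q$ is $z_1,\dots,z_k$ from top to bottom, give the parent edge of $z_t$ the width
$$M_q\big((k+1)^2-t^2\big).\tag{7}$$
Give the parent edge of each leader the width $\varepsilon$.

At $\varepsilon=0$, the value of $s_{z_t}$ is $M_q(2t+1)$ towards the parent and at least $-M_q(2t+1)$ towards $z_{t+1}$. This proves (6) within a component.

Now let $i$ be in component $q$ and $j$ in a later one. Then $j$ is not an ancestor of $i$, so $j'$ is its parent, and
$$s_j(j')\ge3M_{q+1}>2(n+1)^2M_q\ge|s_i(i')|.$$
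All these inequalities persist for small $\varepsilon>0$. ∎

**Corollary 1.** *Every tree has $\operatorname{lead}(\mathcal G)\le(n-1)/3$, and infinitely many trees have $\operatorname{lead}(\mathcal G)\ge n/3-1$.*

**Proof.** Root the tree at a leaf. Working upwards, make a vertex a leader if it has at least two follower children. Each leader then accounts for three vertices, and the root is not among them.

For the lower bound, attach two leaves to each vertex of a path. By (b), at most one of the resulting $n/3$ triples contains no leader. ∎

We now turn to graphs with cycles.

**Theorem 2.** *Deciding designability is NP-complete, even for maximum degree four.*

**Proof.** *Membership.* Given rational widths, (4) can be checked by linear programming.

Modulo constants, each vertex of $P_w$ is determined by a spanning tree with differences $\pm w_e$. Hence the validity of (4) depends only on the signs of linear forms in $w$ with integer coefficients of size $O(n)$. A consistent system of such sign conditions has a rational solution of polynomial size (Schrijver, 1986, Chapter 10).

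*Construction.* We reduce from 3-SAT through paths with forbidden pairs, following Gabow, Maheshwari and Osterweil (1976). Assume that no clause contains complementary literals.

Represent each clause by two vertices joined by three internally disjoint paths of length at least two, one for each literal. Connect the clauses in series by edges. This gives a graph $H$ with ends $s,t$. For each pair of complementary literal occurrences, insert new vertices $p,p'$ into their two paths and call $\{p,p'\}$ *forbidden*. The formula is satisfiable exactly when $H$ has an $s$–$t$ path containing no forbidden pair.

All vertices of $H$ are leaders. Add the following followers:

- for each forbidden pair, five followers forming a *gadget* path $p,z_1,\dots,z_5,p'$;
- four followers $c,a,b,i$, with edges $ca,cb,ci,cs,it$.

The maximum degree is four.

*A design gives a path.* Let $w$ be contracting. Replacing each width by the distance between its ends changes neither $P_w$ nor $d_w$, so assume that this has been done. Put $h=d_w(c,\cdot)$ and $\beta=w_{cs}+w_{ci}$.

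Apply (4) to $(a,c)$ with $f=-d_w(a,\cdot)$. This gives $2w_{ca}>w_{cb}+\beta$. Adding the symmetric inequality yields $w_{ca}+w_{cb}>2\beta$.

Next let $f$ equal $h$, with its signs reversed at the leaves $a,b$. Then $(Lf)_c=w_{ca}+w_{cb}-\beta>\beta$, so (4) gives
$$(Lh)_z>\beta\qquad\text{for every follower }z\notin\{a,b,c\}.\tag{8}$$
For $z=i$ this says $2w_{ci}-h_t>\beta$. Therefore
$$d_w(s,t)\le w_{cs}+h_t<w_{ci}<\beta.\tag{9}$$

Consider a gadget, and let $\mu$ be the least of its six widths. Suppose that an edge between two followers attains $\mu$. Let $f$ rise by $\mu$ along that edge and its two neighboring edges, fall by $\mu$ along the other three, and vanish outside the gadget. Then $f$ is tight for the two followers and $Lf$ vanishes at both, contradicting (4).

By symmetry we may thus assume that $w_{pz_1}=\mu$. Since $h_{z_1}\le h_p+\mu$, inequality (8) at $z_1$ gives
$$h_{z_2}<h_p+2\mu-\beta.$$
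A shortest path from $c$ to $z_2$ therefore cannot enter the gadget at $p$. It enters at $p'$, so $h_{z_2}\ge h_{p'}+4\mu$. Consequently $d_w(p,p')\ge h_p-h_{p'}>\beta$.

By (9), a shortest $s$–$t$ path avoids the edge $ci$ and contains no forbidden pair. It therefore traverses no gadget and lies in $H$.

*A path gives a design.* Let $\Pi$ be an $s$–$t$ path in $H$ containing no forbidden pair. The gadgets, $\Pi$, and the edges $ca,cb,ci,cs$ form a forest. Extend it to a spanning tree rooted at $c$. The only nontree edge incident to a follower is $it$.

Give the gadgets the widths (7), numbered as in Theorem 1, and give the parent edges of leaders the width $\varepsilon$. Put $w_{ca}=w_{cb}=5$ and $w_{ci}=4$. Note that $d_w(c,t)=O(\varepsilon)$.

Up to $O(\varepsilon)$, the difference in (4) is at least $10-5-4=1$ for $(a,c)$ and $(b,c)$. It is at least $8+4-10=2$ for $(i,c)$. Pairs of gadget followers are handled as in Theorem 1. In every mixed pair, the gadget follower contributes at least $3M_1$, whereas $|Lf|\le14+O(\varepsilon)$ at $a,b,c,i$. Thus $w$ is contracting for small $\varepsilon$. ∎

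**Remark 2.** Unless NP = coNP, designability of general networks cannot be characterized by the absence of obstructions that have polynomial size and can be verified in polynomial time.

## 4 Bounds on the Number of Leaders

We begin with a construction that applies to every graph.

**Theorem 3.** *Let $S$ be a single vertex or a connected set of leaders. If no edge joins two followers at different graph distances from $S$, the network is designable. In particular, $\operatorname{lead}(\mathcal G)\le\lfloor n/2\rfloor$, and every connected dominating set is a valid set of leaders.*

**Proof.** Choose a spanning tree rooted at $o\in S$ that contains a spanning tree of $S$, and in which each vertex outside $S$ has a parent one step closer to $S$. The parent of a follower is then a leader. Let $F_k$ be the set of followers at distance $k$ from $S$.

Put $\hat a=a$ if $a$ is a follower. If $a$ is a leader with a follower parent, let $\hat a$ be that parent. For each $k\ge1$, solve
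$$\deg(i)\,h_i-\sum_{a\sim i:\ \hat a\in F_k}h_{\hat a}=1,\qquad i\in F_k.\tag{10}$$
The parent of $i$ is absent from the sum. The coefficient matrix therefore has positive row sums and nonpositive off-diagonal entries, so the solution exists and is positive.

Give the parent edge of $i\in F_k$ the width $M^kh_i$, and all other tree edges the width $1$. As $M\to\infty$, every neighbor $a$ of a vertex of $F_k$, $k\ge1$, satisfies
$$d_w(o,a)=\begin{cases}M^kh_{\hat a}+O(M^{k-1})&\text{if }\hat a\in F_k,\\ O(M^{k-1})&\text{otherwise.}\end{cases}$$

Let $f$ be tight for $(i,j)$, with $f_o=0$. By symmetry, assume that $i\in F_k$ and $j\in F_{k'}$ with $k'\le k$. The tree path leaves $i$ through its parent, so $f_i=M^kh_i+O(M^{k-1})$. Since $|f_a|\le d_w(o,a)$, equation (10) gives
$$(Lf)_i\ge M^k-O(M^{k-1}).$$
If $k'=k$, the same argument gives $(Lf)_j\le-M^k+O(M^{k-1})$. Otherwise $(Lf)_j=O(M^{k-1})$. Hence (4) holds for large $M$.

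For the bound $\lfloor n/2\rfloor$, take as leaders the vertices at even distance from a fixed vertex, or those at odd distance, whichever are fewer. ∎

The next theorem limits how far the leaders can reach beyond their own neighbors, whatever the widths are.

**Theorem 4.** *Suppose that a designable network has all degrees in $[\delta,\Delta]$, where $\delta\ge8$, and that no follower lies on a cycle of length at most five. Then the number of followers with no leader neighbor is at most*
$$\frac{5\Delta}{2\sqrt{\delta-1}-5}\,n_l.$$
*In particular, if the graph is $d$-regular, then $n_f\le\big(d+(\tfrac52+o_d(1))\sqrt d\big)n_l$.*

**Proof.** Fix contracting widths. For each follower $i$, choose a narrowest incident edge. Let $m_i$ be its width and $\pi(i)$ its other end. Put $m=0$ on the leaders, and for followers define
$$\Sigma_i=\sum_{a\sim i}m_a,\qquad \sigma_i=\deg(i)-\Sigma_i/m_i.$$
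Let $\mathcal C$ be the set of followers $i$ for which $\pi(i)$ is a follower. We call such an $i$ a *child* of $\pi(i)$. Every follower without a leader neighbor belongs to $\mathcal C$, so it suffices to bound $|\mathcal C|$.

*Step 1: local inequalities.* If $A^+,A^-$ are disjoint sets of followers with no edge between them, then
$$f=m\mathbf 1_{A^+}-m\mathbf 1_{A^-}\in P_w.$$
In both uses below, the cycle assumption guarantees these two properties.

Let $i$ be a child of $j$. Take $A^+$ to consist of $i$ and its follower neighbors other than $j$, and $A^-$ of the follower neighbors of $j$ other than $i$. Then $f_i-f_j=w_{ij}$, so $f$ is tight. Moreover, $(Lf)_i=m_i\sigma_i+m_j$ and $(Lf)_j=\Sigma_j-2m_i$. As $m_j\le m_i$, condition (4) gives
$$\sigma_i>\frac{\Sigma_j-m_j}{m_i}-2\ge\frac{\Sigma_j}{m_i}-3.\tag{11}$$

Let $X$ be the set of followers outside $\mathcal C$ with $\sigma_i\le0$. Suppose that distinct $i,i'\in X$ have $\pi(i)=\pi(i')$. Take $A^+$ to consist of $i$ and its follower neighbors, and define $A^-$ likewise from $i'$. Then $f$ is tight along the path $i,\pi(i),i'$, but
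$$(Lf)_i-(Lf)_{i'}=m_i\sigma_i+m_{i'}\sigma_{i'}\le0.$$
This is impossible, so $|X|\le n_l$.

*Step 2: an energy bound.* Let $A$ be the set of followers outside $X$, and let $\mathcal E(A)$ be the set of edges inside $A$. The number $\partial$ of edges leaving $A$ is at most $2\Delta n_l$. For $ab\in\mathcal E(A)$ put
$$\tau_{ab}=\frac{m_a}{m_b}+\frac{m_b}{m_a}-2\ge0.$$
We sum $\sigma_i=\sum_{a\sim i}(1-m_a/m_i)$ over $A$, as in the logarithmic Caccioppoli inequality. Since $\sigma_i>0$ on $A\setminus\mathcal C$, we obtain
$$\sum_{i\in\mathcal C}\sigma_i+\sum_{e\in\mathcal E(A)}\tau_e\le\partial.\tag{12}$$

*Step 3: the cost of the children.* Let a follower $j$ have a set $R$ of $r\ge1$ children. We define a cost $\Gamma_j$ and show that
$$\Gamma_j\ge r\big(2\sqrt{\delta-1}-5\big).\tag{13}$$
By Cauchy–Schwarz, $\sum_{i,i'\in R}m_{i'}/m_i\ge r^2$.

If $j\in X$, put $\Gamma_j=\delta+\sum_{i\in R}\sigma_i$. Then (11) gives $\Gamma_j\ge\delta+r^2-3r\ge r(2\sqrt\delta-3)$, which implies (13).

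If $j\in A$, let $K$ be the set of its neighbors outside $R\cup\{\pi(j)\}$. Its size is $k\ge\delta-1-r$. For $b\in K$, put $y_b=\min(1,m_b/m_j)$ if $b\in A$, and $y_b=0$ otherwise. Define
$$Y=\sum_{b\in K}y_b,\qquad \Gamma_j=\sum_{i\in R}(\sigma_i+\tau_{ij})+\sum_{b\in K}(1-y_b)^2.$$
For $i\in R$, the first inequality in (11) yields
$$\sigma_i+\tau_{ij}>\frac{\Sigma_j}{m_i}+\frac{m_i}{m_j}-4\ge\sum_{i'\in R}\frac{m_{i'}}{m_i}+2\sqrt Y-4.$$
Put $t=\sqrt k-\sqrt Y\in[0,\sqrt k]$. If $k>0$, then $\sum_b(1-y_b)^2\ge(k-Y)^2/k\ge t^2$, and if $k=0$ then $t=0$. Therefore
$$\Gamma_j\ge r^2+2r\sqrt Y-4r+t^2=(r-t)^2+2r\sqrt k-4r.$$
If $r\le\sqrt k$, then $\delta-1\le(\sqrt k+\frac12)^2$, and (13) follows. If $r>\sqrt k$, then
$$\Gamma_j\ge r^2+k-4r\ge r^2+\delta-1-5r,$$
and (13) follows again.

*Step 4: summation.* Each $\sigma_i$ with $i\in\mathcal C$ occurs once among the costs.

Consider an edge $ab\in\mathcal E(A)$ with $m_a<m_b$. If $\pi(b)=a$, it contributes $\tau_{ab}$ to $\Gamma_a$ and nothing to $\Gamma_b$. Otherwise it contributes nothing to $\Gamma_a$, and at most $(1-m_a/m_b)^2\le\tau_{ab}$ to $\Gamma_b$. Edges inside $A$ with equal values of $m$ contribute nothing, and each edge leaving $A$ contributes at most $1$.

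By (12) and (13),
$$|\mathcal C|\big(2\sqrt{\delta-1}-5\big)\le\sum_j\Gamma_j\le2\partial+\delta n_l\le5\Delta n_l.\qquad∎$$

The term of order $\sqrt d$ cannot be removed.

**Theorem 5.** *For every $d\ge8$ and $g\ge3$ there is a designable $d$-regular network of girth at least $g$ with*
$$\frac{n_f}{n_l}=d+\sqrt{d/8}+O(1),$$
*where the implied constant is absolute.*

**Proof.** Let $k\ge1$ be the largest integer with $2k^2+3k+3\le d$. The leaders induce a single cycle, and each has $d-2$ follower neighbors. The followers form four classes, with the following neighbors and *heights* $h$. Leaders have height $0$.

| Class | Neighbors | Height |
|---|---|---|
| $P$ | one leader, $d-1-k$ in $P$, $k$ in $P^*$ | $k+1$ |
| $P^*$ | one leader, $d-2$ in $P$, one in $Q^*$ | $k+2$ |
| $Q$ | one leader, $d-1-k$ in $Q$, $k$ in $Q^*$ | $2k^2+3k+1$ |
| $Q^*$ | $d-1$ in $Q$, one in $P^*$ | $2k^2+5k+4$ |

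Take $|P^*|=|Q^*|=\nu$, where $\nu$ is a large multiple of $2k(d-2)$. Put $|P|=\nu(d-2)/k$, $|Q|=\nu(d-1)/k$ and $(d-2)n_l=|P|+|P^*|+|Q|$. A multigraph with these parameters exists by pairing half-edges, and
$$\frac{n_f}{n_l}=d-2+\frac{k(d-2)}{2d-3+k}=d+\sqrt{d/8}+O(1).$$

We raise the girth by the switching method of Erdős and Sachs (1963). Suppose that the girth is $\gamma<g$, and let $ab$ lie on a shortest cycle. For large $\nu$, there is an edge $a'b'$ at distance at least $g$ from $ab$, with $a'$ in the class of $a$ and $b'$ in the class of $b$. Replace $ab,a'b'$ by $ab',a'b$. For two edges of the leader cycle, choose the labeling that preserves a single cycle.

A new cycle either contains an old path between the two removed edges, or combines two old cycles. Its length is thus at least $\min(g,2\gamma)>\gamma$. So the number of cycles of length $\gamma$ decreases, and repetition gives girth at least $g$.

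Now choose a spanning tree consisting of:

- a spanning path of the leaders, with widths $\varepsilon$;
- the edge from each $i\in P\cup P^*\cup Q$ to its leader, with width $h_i$;
- the $P^*$–$Q^*$ edges, with width $\omega=h_{Q^*}-h_{P^*}=h_P+h_Q$.

Normalize $f\in P_w$ to vanish at one leader, so that $|f|\le h+O(\varepsilon)$. The table gives $Lh=1$ on $P\cup Q$, and $Lh=d-2-2k^2-3k\ge1$ on $P^*$.

Suppose that $f$ is tight for two followers $i,j\notin Q^*$. Then $f_i=h_i+O(\varepsilon)$ and $f_j=-h_j+O(\varepsilon)$, so
$$(Lf)_i-(Lf)_j\ge(Lh)_i+(Lh)_j-O(\varepsilon)>0.$$
Suppose instead that $f$ is tight for adjacent $i\in Q^*$ and $j\in P^*$. With $t=f_j$, we have, up to $O(\varepsilon)$,
$$(Lf)_i\ge\omega+(d-1)(t+h_P),\qquad (Lf)_j\le-\omega+t+(d-2)(t+h_P).$$
The difference is at least $2\omega+h_P-O(\varepsilon)>0$. Every other pair has a follower inside its tree path. Thus $w$ is contracting for small $\varepsilon$. ∎

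On random graphs, the connected dominating sets of Theorem 3 are asymptotically optimal.

**Theorem 6.** *For every $\varepsilon\in(0,1)$ and every sufficiently large fixed $d$, a uniformly random $d$-regular graph on $n$ vertices satisfies*
$$(1-\varepsilon)\frac{n\ln d}{d}\le\operatorname{lead}(\mathcal G)\le(1+\varepsilon)\frac{n\ln d}{d}$$
*with probability tending to one as $n\to\infty$ with $dn$ even.*

**Proof.** With probability tending to one, all nontrivial adjacency eigenvalues have modulus at most $3\sqrt d$ (Friedman, 2008), and only $o(n)$ vertices lie on cycles of length at most five (Bollobás, 1980). The graph is then connected. The expander mixing lemma (Alon and Chung, 1988) gives, for all vertex sets $Y,Z$,
$$\big|e(Y,Z)-d|Y||Z|/n\big|\le3\sqrt{d|Y||Z|},\tag{14}$$
where $e(Y,Z)$ counts adjacent pairs in $Y\times Z$.

Every connected graph of minimum degree $d$ has a connected dominating set of size at most $(1+o_d(1))n\ln d/d$ (Caro, West and Yuster, 2000). Theorem 3 therefore gives the upper bound.

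Suppose that the lower bound fails, and put $s=(1-\varepsilon/2)\ln d/d$. By Remark 1, there is a designable network with $n_l=\lfloor sn\rfloor$ in which all vertices on short cycles are leaders. We use the notation of the proof of Theorem 4, and $C$ denotes absolute constants.

*Step 1: the leaders almost dominate.* That proof gives $|\mathcal C|\le3\sqrt d\,n_l$, and hence $n\le2dn_l$. By (11) and (12),
$$\sum_{i\in\mathcal C}\frac{\Sigma_{\pi(i)}}{m_i}+\sum_{e\in\mathcal E(A)}\tau_e\le3dn_l.\tag{15}$$
Let $\mu$ be a median of $m$ on $A$. Take $Y=\{i\in A:m_i\le\mu\}$ and $Z=\{i\in A:m_i\ge2\mu\}$. Then $|Y|\ge0.4n$, and every $Y$–$Z$ edge has $\tau\ge1/2$. So (14) and (15) give
$$0.4\,d|Z|\le6dn_l+3d\sqrt{2n_l|Z|},$$
whence $|Z|\le Cn_l$. The same argument bounds $\{i\in A:m_i\le\mu/2\}$. Thus
$$D=\mathcal V\setminus\{i\in A:\mu/2<m_i<2\mu\}$$
has size at most $Cn_l\le n/4$.

Let $J$ be the set of vertices with at least $d/2$ neighbors in $D$. By (14), $|J|\le144|D|/d$. Hence at most $144|D|$ followers have $\pi(i)\in J$. Every remaining $i\in\mathcal C\setminus D$ has $\Sigma_{\pi(i)}/m_i\ge d/8$, and by (15) there are at most $24n_l$ of these. Altogether $|\mathcal C|\le Csn$, so at most $Csn$ followers have no leader neighbor.

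*Step 2: no set this small almost dominates.* We adapt the first-moment argument for the domination number (see Alon and Wormald, 2010).

Fix a set $S$ of size $\lfloor sn\rfloor$ in the pairing model. The half-edges outside $S$ that are matched to $S$ number at most $dsn$. Given their number, they form a uniformly random subset of the half-edges outside $S$.

Compare this with selecting each outside half-edge independently with probability $s'=(1-\varepsilon/3)\ln d/d$. That selection has size at least $dsn$ with probability at least $1/2$. The number of outside vertices that it misses is binomial, with mean
$$(n-|S|)(1-s')^d\ge nd^{-1+\varepsilon/4}\ge2Csn.$$
By monotonicity and Chernoff's bound, $S$ leaves at most $Csn$ vertices undominated with probability at most
$$2\exp\big(-nd^{-1+\varepsilon/4}/8\big).$$
There are at most $\exp(n\ln^2d/d)$ choices of $S$, so the union bound tends to zero. For fixed $d$, the pairing is simple with probability bounded away from zero (Bollobás, 1980). This proves the lower bound. ∎

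## 5 Examples

**Platoon.** On a chain of $n$ followers, take $w_k=\sin(k\pi/n)$ for the $k$th edge. The left side of (6) for that edge is $(2-2\cos(\pi/n))w_k$. Thus a platoon of any length is designable without leaders, with any rate $l<2-2\cos(\pi/n)$.

**Comparison of conditions.** Take a star of four followers and attach an end leader to one of its leaves. This network passes the test of Chen and Dimarogonas (2023, Theorem 2), but by Theorem 1 it is not designable. Conversely, subdivide every edge of a tree that has two adjacent vertices of degree three, and make only the new vertices leaders. This network fails their test but is designable. Their condition is therefore neither sufficient nor necessary for Definition 1.

**Multi-robot coordination.** The eleven-robot graph in that paper consists of the cycle $5,2,6,7,3$, the path $5,4,8,9$, and leaves $1,10,11$ at vertex $5$. Their successful simulation uses five leaders, but robot $5$ alone suffices.

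Take width $1$ on the cycle, width $3$ on the leaf edges, and widths $12,9,5$ along the path. The difference in (4) is at least $1$ on each follower-follower edge. It is at least $3$ for each pair of neighbors of $5$. Lemma 1 then allows every rate $l<1/9$.

## 6 Conclusions

We have studied transient control when the performance functions are part of the design and must work for all initial states within them. Designability has a simple description on trees and is NP-complete in general. Half of the agents always suffice as leaders, although our constructions may use very unequal widths and slow rates. On regular graphs of large degree and girth at least six, no choice of widths lets the leaders carry more than $d+O(\sqrt d)$ followers each.

Three questions remain open: whether $n/3$ leaders suffice on every connected graph, the exact coefficient of $\sqrt d$ between $1/\sqrt8$ and $5/2$, and the analogue of Theorem 4 for minimum degrees three to seven.
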